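# Competing with Double-Greedy Itself: Minimax Regret for Unconstrained Submodular Maximization Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained submodular maximization over $d$ items with stochastic bandit feedback. Existing guarantees compare the player with half of the optimum, which is the worst case of the randomized Double-Greedy algorithm. We compare the player with the value that Double-Greedy actually attains on the instance. For every horizon $T$, the minimax regret is of order
$$\min\big\{T,\ 2^{\Theta(\sqrt d)}\,T^{2/3},\ 2^{\Theta(d)}\sqrt T\big\}.$$
Hence no algorithm preserves the value of Double-Greedy under noise at a cost polynomial in $d$, but a subexponential cost suffices. Against an adversary, the regret stays linear for $2^{\Omega(d)}$ rounds. We also give a polynomial-time algorithm whose regret against the same benchmark is logarithmic on non-degenerate instances, and of order $\sqrt{T\log T}$ on smoothed ones.

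## 1. Introduction

### 1.1 Context and problem formulation

Many algorithms for submodular bandits run an offline algorithm on estimated values. Their analyses show that the worst-case approximation ratio survives the noise. For unconstrained submodular maximization (USM), the offline algorithm is the randomized Double-Greedy (`DG`) of Buchbinder et al. (2012), and the ratio is $1/2$.

This ratio can say little about a given instance. If all rewards lie in $[1/2,1]$, every strategy attains it. Zhou, Gaillard, Rahier and Arbel (2025) showed that its looseness can pay for the estimation errors, which gives logarithmic $1/2$-approximate regret. That leaves a more basic question: *can a player with noisy feedback earn as much as the offline algorithm would earn with exact values?*

**Problem formulation and assumptions.** The unknown function $f:2^{[d]}\to[0,1]$ is submodular. At round $t$ the player chooses $A_t\subseteq[d]$ and observes $f(A_t)+\eta_t$. Given the past and $A_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian.

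**Regret against Double-Greedy.** Let $V(f)$ be the expected value of the set returned by `DG`, run with exact values in the order $1,\dots,d$. We study
$$R_T(f)=T\,V(f)-\mathbb E\sum_{t=1}^Tf(A_t),\qquad R^*(d,T)=\inf_{\text{players}}\ \sup_f\ R_T(f),$$
where $R^*$ is defined with independent standard Gaussian noise. Since $V(f)\ge\frac12\max f$, any upper bound on $R_T$ also bounds the expected $1/2$-approximate regret. Unlike the latter, $R_T$ does not change when a constant is added to $f$. It equals the exact regret whenever `DG` is optimal.

### 1.2 Contributions

Our main result determines $R^*(d,T)$ for all horizons, up to constants in the exponents (Theorem 1). In particular, $2^{\Theta(\sqrt d)}$ rounds are necessary and sufficient to bring the average regret below a small constant.

The lower bound shows that `DG` can amplify exponentially small features of $f$ and follow them to a set that the player cannot find. The upper bound comes from a new algorithm, `DG-Branch`, which follows the runs of `DG` compatible with the observations. A potential based on submodularity shows that $2^{O(\sqrt d)}$ of them suffice.

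We complement this with logarithmic and smoothed bounds in polynomial time (Theorem 3). We also prove lower bounds for adversarial rewards and for a random item order (Theorem 4).

### 1.3 Related works

**Offline and online USM.** The ratio $1/2$ is optimal with polynomially many queries (Feige et al., 2011). Roughgarden and Wang (2018) and Harvey et al. (2020) attain it online with full information.

With bandit feedback, the $1/2$-approximate regret is $\tilde O(dT^{2/3})$ (Niazadeh et al., 2021; Fourati et al., 2023). Zhou et al. (2025) add a problem-dependent logarithmic bound. Quinn and Aggarwal (2026) obtain $O((dT)^{2/3})$, and bounded regret at every smaller fixed ratio. These results, like the general reduction of Nie et al. (2023), compare the player with a fixed fraction of the optimum. To our knowledge, the only previous nontrivial bound on $R^*$ is $O(\sqrt{2^dT})$, from treating each set as an arm.

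**Algorithmic benchmarks.** The closest work is by Tajdini et al. (2024). For monotone functions under a cardinality constraint, they compare the player with greedy runs that may make errors at a price. They prove nearly matching bounds, of order $T^{2/3}$ with polynomial coefficients until very long horizons, and ask for minimax results in the non-monotone case. We settle that case for the benchmark in which no errors are allowed. The analogue with priced errors is a weaker benchmark, and our lower bound does not apply to it.

**Techniques.** Several ingredients have precedents.

- Hiding a good set under a concave function of the cardinality follows Feige et al. (2011) and Vondrák (2013).
- Building gates from greedy decisions recalls the P-completeness of greedy algorithms (Cook, 1985). Correcting errors between layers goes back to von Neumann (1956).
- Costly informative actions are the classical source of $T^{2/3}$ rates (Cesa-Bianchi et al., 2006).
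- Tracking a random process with undecided coordinates resembles bounding chains (Huber, 2004).
- Theorem 3 uses the Bernoulli race of Dughmi et al. (2017) and the bounded-density perturbations of Beier and Vöcking (2006).

## 2. Preliminary

### 2.1 Submodularity

For $i\notin A$, write $f(i\mid A)=f(A\cup\{i\})-f(A)$. The function $f$ is *submodular* if each marginal $f(i\mid A)$ is non-increasing in $A$. Equivalently, its mixed second differences are non-positive. We identify sets with binary vectors and write $x_+=\max\{x,0\}$.

### 2.2 Double-Greedy

Let $F_i=\{i+1,\dots,d\}$ and $S_0=\emptyset$. At step $i$, `DG` computes
$$\alpha_i=f(i\mid S_{i-1}),\quad \beta_i=-f(i\mid S_{i-1}\cup F_i),\quad s_i=(\alpha_i)_++(\beta_i)_+,\quad p_i=\frac{(\alpha_i)_+}{s_i},$$
with $p_i=1$ if $s_i=0$. It draws $U_i$ uniformly in $(0,1)$. If $U_i\le p_i$ it accepts the item and sets $S_i=S_{i-1}\cup\{i\}$. Otherwise $S_i=S_{i-1}$.

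Thus $V(f)=\mathbb Ef(S_d)$. Buchbinder et al. (2012) prove that $V(f)\ge\frac12\max f$. Submodularity gives $\alpha_i+\beta_i\ge0$, so the item is surely rejected if $\alpha_i<0$ and surely accepted if $\beta_i<0$.

## 3. Full-bandit feedback algorithms

### 3.1 Algorithms presentation

**Double-Greedy with branching (`DG-Branch`).** Set
$$k=\lceil\sqrt d\rceil,\qquad\theta_j=2^{-j}T^{-1/3}\ \ (j\in[k]),\qquad\xi=\frac{\theta_k}{8d},\qquad N=\big\lceil2\xi^{-2}\log(k2^{d+5}T)\big\rceil .$$
To *estimate* $f(A)$ is to play $A$ for $N$ rounds and average the observations.

The algorithm grows one tree for each threshold $\theta\in\{\theta_1,\dots,\theta_k\}$. A node at depth $i-1$ is a triple $(X,E,\kappa)$. The disjoint sets $X,E\subseteq[i-1]$ hold the *accepted* and the *skipped* items, and $\kappa\ge0$ is a *charge*. The node *covers* every set between $X$ and $X\cup E$. If it covers $S_{i-1}$, submodularity gives
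$$
\begin{aligned}
a^{\rm lo}:=f(i\mid X\cup E)\ &\le\ \alpha_i\ \le\ f(i\mid X)=:a^{\rm hi},\\
b^{\rm lo}:=-f(i\mid X\cup F_i)\ &\le\ \beta_i\ \le\ -f(i\mid X\cup E\cup F_i)=:b^{\rm hi}.
\end{aligned}\tag{1}
$$

> **Algorithm 1 (`DG-Branch`).** Start each tree at $(\emptyset,\emptyset,0)$. For $i=1,\dots,d$:
>
> 1. At every node of depth $i-1$, estimate the eight values of $f$ that define the four bounds in (1). Set
> $$\underline a=(\hat a^{\rm lo}-2\xi)_+,\qquad\bar a=\max\{\underline a,\ \hat a^{\rm hi}+2\xi\},$$
> and define $\underline b,\bar b$ in the same way. Let $\underline s=\underline a+\underline b$ and $\bar s=\bar a+\bar b$.
> 2. Then draw one uniform variable $U_i$, shared by all nodes.
> 3. At each node, with $\theta$ the threshold of its tree:
>    - **Skip** if $\underline s\,\bar s\le\theta^2$. Create the child $(X,\,E\cup\{i\},\,\kappa+\underline s/\theta)$.
>    - **Split** otherwise. Let $\bar p=\bar a/(\bar a+\underline b)$ and $\underline p=\underline a/(\underline a+\bar b)$. Create $(X\cup\{i\},\,E,\,\kappa+\theta/\bar s)$ if $U_i\le\bar p$. Create $(X,\,E,\,\kappa+\theta/\bar s)$ if $U_i>\underline p$.
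> 4. Delete the children whose charge exceeds $4\sqrt d$.
>
> Estimate $f(X)$ at every node of depth $d$, and commit to the set with the best estimate (to $\emptyset$ if there is no such node).

A split has $\underline s>0$, so its ratios are well defined. It creates two children only when $U_i\in(\underline p,\bar p]$.

**Double-Greedy with races (`DG-Race`).** This algorithm follows a single run. Let $L=\log(8dT^2)$. An *$h$-batch* plays each of the four sets defining $(\alpha_i,\beta_i)$ for $\lceil4L/h^2\rceil$ rounds and returns the two empirical differences.

> **Algorithm 2 (`DG-Race`).** For $i=1,\dots,d$:
>
> 1. For $h=\frac12,\frac14,\dots$, take an $h$-batch $(\hat\alpha,\hat\beta)$, until $\min\{|\hat\alpha|,|\hat\beta|\}\ge2h$.
> 2. If $\hat\alpha<0$, reject $i$. Otherwise, if $\hat\beta<0$, accept $i$.
> 3. If both are positive, let $Z=\hat\alpha+\hat\beta+4h$. Take a fresh $h$-batch and clip its outputs to $[0,\hat\alpha+2h]$ and $[0,\hat\beta+2h]$, obtaining $(\alpha',\beta')$. Accept with probability $\alpha'/Z$ and reject with probability $\beta'/Z$. With the remaining probability, repeat this step.
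>
> Commit to the set of accepted items.

### 3.2 Paying for branches with submodularity: the key idea

The player cannot reproduce a decision whose scale $s_i$ is below its estimation precision. Such a decision has little direct effect on the value, so it can be skipped. However, it makes later probabilities uncertain, and this forces splits.

Submodularity limits this effect. The skipped items have a bounded total interaction with the unprocessed ones, and a very uncertain split uses up part of it. As a result, item $i$ increases the logarithm of the expected size of a tree by only $O(\min\{s_i/\theta,\theta/s_i\})$, in an amortized sense. Each item is expensive for only a few thresholds. Among $\sqrt d$ thresholds, one therefore has total cost $O(\sqrt d)$.

## 4. Theoretical guarantees

Throughout, $c,C,d_0$ denote positive absolute constants.

### 4.1 Minimax regret

**Theorem 1.** *For all $d\ge d_0$ and $T\ge1$,*
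$$c\min\big\{T,\ 2^{c\sqrt d}T^{2/3},\ 2^{cd}\sqrt T\big\}\ \le\ R^*(d,T)\ \le\ \min\big\{T,\ 2^{C\sqrt d}T^{2/3},\ 2^{Cd}\sqrt T\big\}.$$

In particular, no bound of the form $\mathrm{poly}(d)\,T^{1-\gamma}$ with $\gamma>0$ is possible, even with unlimited computation. The middle term of the upper bound comes from the following guarantee.

**Theorem 2.** *For every submodular $f:2^{[d]}\to[0,1]$, `DG-Branch` satisfies $R_T(f)\le2^{C\sqrt d}\,T^{2/3}\log(2T)$.*

### 4.2 Problem-dependent and smoothed regret

Let $\Delta_i=\min\{|\alpha_i|,|\beta_i|\}$ along a noiseless run of `DG`.

**Theorem 3.** *`DG-Race` runs in polynomial time and satisfies*
$$R_T(f)\le C\sum_{i=1}^d\mathbb E\min\Big\{T,\ \frac{\log(8dT^2)}{\Delta_i^2}\Big\}.$$
*Suppose moreover that $f(A)=g(A)+\sum_{i\in A}\zeta_i$, where $g$ is a fixed submodular function, the $\zeta_i$ are independent with densities at most $\phi$, and $f$ takes values in $[0,1]$ almost surely. Then*
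$$\mathbb E_\zeta R_T(f)=O\big(\phi d\sqrt{T\log(2dT)}\big).$$

**Example.** For an affine function with nonzero coefficients $\zeta_i$, `DG` is optimal and $\Delta_i=|\zeta_i|$. Theorem 3 then bounds the exact regret by $O(\sum_i\zeta_i^{-2}\log(2dT))$. This is the bound that Zhou et al. (2025) obtain against half of the optimum. In general, their hardness and ours are incomparable.

### 4.3 Adversarial rewards and random order

**Theorem 4.** *Let $d\ge d_0$, and fix any player.*

1. *If $10\le T\le2^{cd}$, there is a fixed sequence of submodular functions $f_t:2^{[d]}\to[0,1]$ such that, even without noise,*
$$T\,V\Big(\frac1T\sum_tf_t\Big)-\mathbb E\sum_tf_t(A_t)\ge cT.$$
2. *In the stochastic setting, let the benchmark be `DG` run in a uniformly random order. If $T\le2^{cd^{1/5}}$, some instance has regret at least $T/d^4$.*

Exp3 on all sets (Auer et al., 2002) matches the first horizon up to the constant in the exponent. So `DG` becomes learnable after $2^{\Theta(\sqrt d)}$ stochastic rounds, but only after $2^{\Theta(d)}$ adversarial ones.

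Theorems 3 and 4 are proved in Appendices A and B.

## 5. Analysis of `DG-Branch`

**Outline of the proof.** We couple the algorithm with a noiseless run of `DG` that uses the same variables $U_i$. We show that some branch covers this run and ends at a set of nearly the same value (Section 5.2). We then bound the expected size of the trees (Section 5.3). Both steps use the potential of Section 5.1.

**Template bound.** For the analysis, let the exploration run to completion even if it passes round $T$, and let $\tau$ be its length. Call an estimate *accurate* if its error is at most $\xi$. Let $\mathcal G$ be the event that all estimates are accurate.

There are at most $k2^{d+4}$ estimates. Each is inaccurate with conditional probability at most $2e^{-N\xi^2/2}$, so $\mathbb P(\mathcal G^c)\le1/T$. Writing $\hat A$ for the committed set,
$$R_T(f)=\mathbb E\sum_{t=1}^T\big(f(S_d)-f(A_t)\big)\le1+\mathbb E[\tau\mathbf 1_{\mathcal G}]+T\,\mathbb E\big[(f(S_d)-f(\hat A))_+\mathbf 1_{\mathcal G}\big].\tag{2}$$

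At a node with accurate estimates,
$$(a^{\rm lo}-4\xi)_+\le\underline a\le(a^{\rm lo})_+,\qquad(a^{\rm hi})_+\le\bar a\le(a^{\rm hi}+4\xi)_+,\tag{3}$$
and likewise for $b$. Also, $8\xi\le\theta/d$ in every tree.

### 5.1 The interaction potential

For a node at depth $i$, define
$$W=\big[f(X\cup E)-f(X)\big]-\big[f(X\cup E\cup F_i)-f(X\cup F_i)\big].$$

**Lemma 1.** *We have $W\ge0$, with $W=0$ at the root. Accepting, rejecting or skipping the next item changes $W$ by, respectively,*
$$-(a^{\rm hi}-a^{\rm lo}),\qquad-(b^{\rm hi}-b^{\rm lo}),\qquad a^{\rm lo}+b^{\rm lo}.$$
*In particular, $a^{\rm hi}-a^{\rm lo}\le W$.*

*Proof.* Submodularity gives $W\ge0$ for all disjoint $X,E\subseteq[i]$. At the root, $E=\emptyset$. Since $F_{i-1}=F_i\cup\{i\}$, the three changes from depth $i-1$ to depth $i$ are
$$f(i\mid X\cup E)-f(i\mid X),\qquad f(i\mid X\cup E\cup F_i)-f(i\mid X\cup F_i),\qquad f(i\mid X\cup E)-f(i\mid X\cup F_i).$$
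These are the stated quantities. The last claim holds because $W$ would remain non-negative after an acceptance. ∎

### 5.2 One branch follows Double-Greedy

**Proposition 1.** *On $\mathcal G$, we have $f(\hat A)\ge f(S_d)-2d^2T^{-1/3}$.*

*Proof.* For every $s\ge0$, summing two geometric series gives $\sum_j\min\{s/\theta_j,\theta_j/s\}\le4$. Hence some threshold $\theta$, which may depend on the run, satisfies
$$\sum_{i=1}^d\min\{s_i/\theta,\ \theta/s_i\}\le4d/k\le4\sqrt d.\tag{4}$$

We construct a branch of its tree whose node at depth $i$ covers $S_i$. Suppose the current node covers $S_{i-1}$. By (1) and (3),
$$\underline a\le(\alpha_i)_+\le\bar a,\qquad\underline b\le(\beta_i)_+\le\bar b,\qquad\underline s\le s_i\le\bar s.$$
After a skip, the child covers $S_i$. After a split, $\underline p\le p_i\le\bar p$, so the child that agrees with `DG` is created. In both cases the charge increases by
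$$\min\{\underline s/\theta,\ \theta/\bar s\}\le\min\{s_i/\theta,\ \theta/s_i\}.$$
By (4), the child is not deleted.

At a skip, $\underline s^2\le\underline s\,\bar s\le\theta^2$. By Lemma 1 and (3), $W$ then increases by at most $\underline s+8\xi\le2\theta$. It does not increase at a split. Thus every item $i$ skipped on this branch satisfies
$$a^{\rm hi}\le a^{\rm lo}+W\le2\theta+2(i-1)\theta\le2d\theta.$$

Let $(X,E,\kappa)$ be the last node of the branch. We have $X\subseteq S_d\subseteq X\cup E$, and $X$ only grows along the branch. Submodularity gives
$$f(S_d)\le f(X)+\sum_{i\in S_d\setminus X}f(i\mid X)\le f(X)+2d^2\theta\le f(X)+d^2T^{-1/3}.$$
Finally, $f(\hat A)\ge f(X)-2\xi$ and $2\xi\le T^{-1/3}$. ∎

### 5.3 The trees are small

Call a node *clean* if the estimates at all its proper ancestors are accurate.

**Proposition 2.** *In each tree and at each depth, the expected number of surviving clean nodes is at most $e^{12\sqrt d+1}$.*

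*Proof.* Give a node at depth $i$ the weight
$$\exp\big(W/\theta-3\kappa-i/d\big).$$
Condition on everything that precedes the draw of $U_i$. Consider a node at depth $i-1$ with accurate estimates. We claim that the expected total weight of its children is at most its own weight.

For a skip, $W/\theta$ increases by at most $\underline s/\theta+1/d$, while $\kappa$ increases by $\underline s/\theta$. The claim follows.

For a split, write
$$\delta_a=\bar a-\underline a,\qquad\delta_b=\bar b-\underline b,\qquad\delta=\max\{\delta_a,\delta_b\},\qquad\rho=\bar p-\underline p\in[0,1].$$
By (3), $\delta_a\le a^{\rm hi}-a^{\rm lo}+\theta/d$, and likewise for $\delta_b$. By Lemma 1, the expected total weight of the children, divided by the weight of the node, is at most
$$e^{-3\theta/\bar s}\Big[\bar p\,e^{-\delta_a/\theta}+(1-\underline p)\,e^{-\delta_b/\theta}\Big]\le e^{-3\theta/\bar s}\big[1+\rho\,e^{-\delta/\theta}\big].\tag{5}$$
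To see this inequality, write $\bar p=\underline p+\rho$ if $\delta=\delta_a$, and $1-\underline p=(1-\bar p)+\rho$ otherwise.

Comparing $\bar p$ and $\underline p$ with $\underline a/\underline s$ gives
$$\rho=\frac{\underline b\,\delta_a}{\underline s(\underline s+\delta_a)}+\frac{\underline a\,\delta_b}{\underline s(\underline s+\delta_b)}\le\frac{\delta}{\underline s}.$$
Hence $\rho\bar s\le\rho\underline s+2\rho\delta\le3\delta$, and
$$\rho\,e^{-\delta/\theta}\le3\delta e^{-\delta/\theta}/\bar s\le3\theta/\bar s.$$
So (5) is at most $1$, which proves the claim.

The root has weight $1$, and deletions only remove weight. The expected total weight of the clean nodes at any depth is therefore at most $1$. Since $W\ge0$ and $\kappa\le4\sqrt d$, each surviving node has weight at least $e^{-12\sqrt d-1}$. ∎

**Proof of Theorem 2.** On $\mathcal G$ all nodes are clean, and each uses at most $8N$ rounds. Propositions 1 and 2 turn (2) into
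$$R_T(f)\le1+8Nk(d+1)e^{12\sqrt d+1}+2d^2T^{2/3}.$$
It remains to note that $N=O\big(d^24^{\sqrt d}\,T^{2/3}(d+\log T)\big)$. ∎

**Proof of the upper bound in Theorem 1.** The bound $T$ is trivial. On $K$ arms with means in $[0,1]$ and standard Gaussian noise, MOSS has regret at most $39\sqrt{KT}+K$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Together these give $R^*\le40\sqrt{2^dT}$, which is at most $40T^{2/3}$ when $T\ge2^{3d}$. When $T<2^{3d}$, the logarithm in Theorem 2 is $O(d)$ and is absorbed in $2^{C\sqrt d}$. ∎

## 6. Analysis of the lower bound

**Outline of the proof.** The instance hides a short *key* $v$ and a long *target* $w$. Sets near the target earn a bonus. The target can be read only from low-reward sets that approximately encode the key. The key is written in the first marginals, at scale $2^{-\Theta(\sqrt d)}$.

`DG` reads the key because its decisions are scale-invariant. It copies the key through $\Theta(\sqrt d)$ blocks, doubling the scale and correcting its own errors at each block. It then reads the target. A player must instead resolve the tiny marginals, search for the key, or search for the target.

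### 6.1 Codes and bumps

For $y\in\{0,1\}^q$, let $\mu(y)=|y|/q-\frac12$. Let $\operatorname{dist}$ denote the Hamming distance divided by $q$.

For large even $q$, there is a code $\mathcal C_q$ of at least $2^{q/10}$ words of weight $q/2$ with pairwise distances at least $1/4$. Indeed, there are at least $2^q/(q+1)$ words of this weight, and a greedy choice excludes at most $2^{0.82q}$ of them per step. For $v\in\mathcal C_q$, define
$$\psi_v(y)=\big(1-10\operatorname{dist}(y,v)\big)_+^2,\qquad B(y)=-100\mu(y)^2-120\mu(y).$$
The functions $\psi_v$ have disjoint supports.

**Lemma 2.** *Let $q>40$ and $\Psi=\sum_v\gamma_v\psi_v$ with all $|\gamma_v|\le1$. Then:*

- *$\Psi-100\mu^2$ is submodular, with marginals in $[-120/q,120/q]$;*
- *$\Psi+B$ is submodular, with marginals in $[-240/q,0]$, and $|\Psi+B|\le86$.*

*Proof.* Points in distinct supports differ in at least $q/20>2$ coordinates. So a two-dimensional face of the cube meets at most one support.

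On $[0,1]$, the derivative of $t\mapsto(1-10t)_+^2$ is bounded by $20$ in absolute value and is $200$-Lipschitz. The first and mixed second differences of $\Psi$ are therefore bounded in absolute value by $20/q$ and $200/q^2$.

The first differences of $-100\mu^2$ are bounded in absolute value by $100/q$, and its mixed second differences equal $-200/q^2$. The term $-120\mu$ lowers each marginal by $120/q$. Finally, $|\Psi+B|\le1+25+60$. ∎

### 6.2 The instances

Let $r=10^9$. Let $m$ be the largest even integer with $4rm^2\le d$, and let $n=m^2$. We take $d_0$, and hence $m$, sufficiently large. Fix $v\in\mathcal C_m$ and $w\in\mathcal C_n$.

**Bits.** We first define functions of the blocks
$$y^0,\dots,y^m\in\{0,1\}^m,\qquad y^{m+1}=z\in\{0,1\}^n,\qquad x\in\{0,1\}^n.$$
Let $n_\ell$ be the length of $y^\ell$, and let $\omega_\ell=10^{-5}\,2^{\ell-m-1}$. Set
$$\varphi^0_j=2v_j-1,\qquad\varphi_j^{m+1}=(1-2w_j)\,\psi_v(y^m)+B(y^m),$$
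$$\varphi^\ell_j=\sum_{v'\in\mathcal C_m}(2v'_j-1)\,\psi_{v'}(y^{\ell-1})+B(y^{\ell-1})\qquad(1\le\ell\le m).$$
For $1\le\ell\le m$, these functions depend on neither $v$ nor $w$. Define
$$
\begin{aligned}
M&=\sum_{\ell=0}^{m+1}\frac{\omega_\ell}{n_\ell}\sum_jy^\ell_j\,\varphi^\ell_j,\\
\Phi_0&=M+\frac{120}n\sum_jx_j(1-2z_j),\\
\Phi_1&=\psi_w(x)-100\mu(x)^2-\frac{240}n\sum_jx_jz_j-600\sum_{\ell=0}^{m+1}\frac{\omega_\ell}{n_\ell}|y^\ell|.
\end{aligned}
$$
Give each bit $e$ a price $\lambda_e$. It equals $600\omega_\ell/m$ in block $y^\ell$ for $\ell\le m$, and $360/n$ in blocks $z$ and $x$.

**Items.** Represent each bit $e$ by a group $I_e$ of $r$ consecutive items. A set $A$ gives the bit the value $1$ if and only if it meets $I_e$. Order the groups by block, as $y^0,\dots,y^m,z,x$, and put one further item $u$ last. Any remaining items are dummies placed first. Define
$$G(A)=\Phi_{\mathbf 1\{u\in A\}}-\sum_e\lambda_e\big(|A\cap I_e|-1\big)_+,\qquad f_{v,w}(A)=\tfrac14+\tfrac12\mathbf 1\{u\in A\}+\varepsilon G(A),$$
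where $\Phi_0,\Phi_1$ are evaluated at the bits of $A$, and $0<\varepsilon\le10^{-13}$.

**Lemma 3.** *The function $f_{v,w}$ is submodular and takes values in $[0,1]$. It is at most $1/2$ if $u\notin A$, and at most $3/4+\varepsilon\psi_w(x)$ if $u\in A$.*

*Proof.* By Lemma 2, each $\varphi^\ell_j$ is a non-increasing submodular function of the previous block, or a constant. Its product with $y_j^\ell$ is therefore submodular. It follows that $\Phi_0$ is submodular, and Lemma 2 gives the same for $\Phi_1$.

A marginal of $M$ in block $\ell$ has absolute value at most $(86+2\cdot240)\,\omega_\ell/n_\ell\le600\,\omega_\ell/n_\ell$. Hence both brackets in
$$\Phi_0-\Phi_1=\Big[M+600\sum_\ell\frac{\omega_\ell}{n_\ell}|y^\ell|\Big]+\Big[\frac{120}n|x|-\psi_w(x)+100\mu(x)^2\Big]$$
are non-decreasing. The marginal of a bit $e$ in $\Phi_1$ is at least $-\lambda_e$, so the same holds in $\Phi_0$.

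Now consider an item of $I_e$. If $A$ misses $I_e$, its marginal in $G$ is the marginal of $e$ in $\Phi_{\mathbf 1\{u\in A\}}$. Otherwise its marginal is $-\lambda_e$. By the facts above, this is non-increasing in $A$. The marginal of $u$ in $G$ is $\Phi_1-\Phi_0$, which is also non-increasing. So $G$ and $f_{v,w}$ are submodular.

We have $|\Phi_0|\le121$, $|\Phi_1|\le266$ and $\sum_e\lambda_e\le721$. Thus $|G|\le10^{12}$ and $|\varepsilon G|\le1/10$, which gives the range and the first bound. If $u\in A$, all terms of $G$ other than $\psi_w(x)$ are non-positive. ∎

### 6.3 Double-Greedy finds the target

**Proposition 3.** $V(f_{v,w})\ge3/4+\varepsilon/2$.

*Proof.* When `DG` reaches the group $I_e$, all later bits of its current set are $0$ and $u$ is absent. Until it accepts an item of the group, $\alpha_i=\varepsilon\sigma_e$, where
$$\sigma_e=\frac{\omega_\ell}{n_\ell}\varphi_j^\ell\quad\text{if }e=y_j^\ell,\qquad\qquad\sigma_e=\frac{120}n(1-2z_j)\quad\text{if }e=x_j.$$
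After an acceptance, $\alpha_i=-\varepsilon\lambda_e<0$. This has two consequences.

- `DG` accepts at most one item per group, so it pays no price.
- A bit with $\sigma_e<0$ stays at $0$. In particular, $x_jz_j=0$ for all $j$.

The last item $u$ has a positive marginal, so it is accepted.

Call $e$ *enabled* if $\sigma_e\ge\lambda_e/(8\cdot10^7)$. This holds for $y^\ell_j$ when $\varphi_j^\ell\ge1/2$, and for $x_j$ when $z_j=0$. We always have $\beta_i\le\varepsilon\lambda_e$. So, while an enabled bit is $0$, each of its items is accepted with conditional probability at least $10^{-8}$. The bit stays at $0$ with conditional probability at most $e^{-10}$.

Let $\mathcal H$ be the event that, in every block, at most a fraction $10^{-3}$ of the bits are enabled and stay at $0$. By the Azuma–Hoeffding inequality, for large $m$,
$$\mathbb P(\mathcal H^c)\le(m+3)\exp\big(-2m(10^{-3}-e^{-10})^2\big)\le1/100.$$

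On $\mathcal H$, we have $\operatorname{dist}(y^0,v)\le10^{-3}$. Suppose that $\operatorname{dist}(y^{\ell-1},v)\le10^{-3}$. At $y^{\ell-1}$ we then have $\psi_v\ge0.98$ and $|B|\le0.13$, and all other bumps vanish. For $\ell\le m$, it follows that $\varphi_j^\ell$ has the sign of $2v_j-1$ and absolute value at least $1/2$. Hence $\operatorname{dist}(y^\ell,v)\le10^{-3}$.

The same argument gives $\operatorname{dist}(z,\mathbf 1-w)\le10^{-3}$, and the last block satisfies $\operatorname{dist}(x,\mathbf 1-z)\le10^{-3}$. Thus $\operatorname{dist}(x,w)\le2\cdot10^{-3}$. Since $600\sum_\ell\omega_\ell\le0.012$, on $\mathcal H$ we get
$$G(S_d)\ge0.96-0.0004-0.012\ge0.94.$$
On every run, $G(S_d)\ge-25.012$. Therefore $\mathbb EG(S_d)\ge1/2$. ∎

### 6.4 The player does not

**Proof of the lower bound in Theorem 1.** Choose
$$\varepsilon=10^{-13}\min\Big\{1,\ \big(2^{m/10}/T\big)^{1/3},\ \big(2^{n/10}/T\big)^{1/2}\Big\}.$$
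Fix a player. Let $N_0$ count its plays without $u$, and let $x(A)$ be the $x$-block of $A$. By Lemma 3 and Proposition 3,
$$\sum_{t=1}^T\big(V(f_{v,w})-f_{v,w}(A_t)\big)\ge\frac{\varepsilon T}2+\frac{N_0}4-\varepsilon\sum_{t=1}^T\psi_w(x(A_t)).\tag{6}$$

**Truncation.** Define a second player, with actions $A_t'$. It copies the first until it has made $\lceil4\varepsilon T\rceil$ plays without $u$, and then always plays $\{u\}$. Let $Q_w=\sum_t\psi_w(x(A'_t))\in[0,T]$.

If $N_0\ge\lceil4\varepsilon T\rceil$, the right side of (6) is at least $\varepsilon T/2$. Otherwise the two players coincide. Hence
$$R_T(f_{v,w})\ge\varepsilon T/2-\varepsilon\,\mathbb E_{v,w}Q_w.\tag{7}$$

**Change of measure.** Obtain $f_0$ by setting $\varphi^0_j=0$ and $\varphi^{m+1}_j=B(y^m)$, and by deleting $\psi_w$ from $\Phi_1$. This function depends on neither $v$ nor $w$, and
$$|f_{v,w}(A)-f_0(A)|\le\begin{cases}\varepsilon\,\psi_w(x)&\text{if }u\in A,\\ \varepsilon\,\big(2^{-m}+\psi_v(y^m)\big)&\text{if }u\notin A.\end{cases}\tag{8}$$
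Average over uniform $(v,w)$. Since the supports are disjoint, the mean squared difference is at most $\varepsilon^22^{-n/10}$ in the first case and $4\varepsilon^22^{-m/10}$ in the second.

Let $\mathbb P_0$ and $\mathbb P_{v,w}$ be the laws of the second player's history. The chain rule for Gaussian observations gives
$$\operatorname*{avg}_{v,w}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{v,w})\le\frac{\varepsilon^2}2\Big[T\,2^{-n/10}+4(4\varepsilon T+1)\,2^{-m/10}\Big]\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Also, $\operatorname{avg}_w\mathbb E_0Q_w\le T2^{-n/10}\le T/8$. So $\operatorname{avg}_{v,w}\mathbb E_{v,w}Q_w\le T/4$.

By (7), some instance has regret at least
$$\frac{\varepsilon T}4=\frac{10^{-13}}4\min\big\{T,\ 2^{m/30}T^{2/3},\ 2^{n/20}\sqrt T\big\}.$$
Since $m=\Theta(\sqrt d)$ and $n=\Theta(d)$, the theorem follows. ∎

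## 7. Concluding remarks

Under noise, the worst-case guarantee of Double-Greedy can be preserved at polynomial cost, while preserving its value costs $2^{\Theta(\sqrt d)}$. The obstruction needs extremely small marginals, and a random modular perturbation removes it.

Our lower bound is asymptotic and its constants are very large. We have not determined the constants in the exponents. For a random item order, we exclude polynomial regret bounds but leave the exact dependence on $d$ open.

## Appendix A. Proof for `DG-Race` (Theorem 3)

Let $\delta=e^{-L}=1/(8dT^2)$. Each output of an $h$-batch is conditionally unbiased, and its error exceeds $t$ with probability at most $2e^{-Lt^2/h^2}$. Call the batch *accurate* if both errors are at most $h$. This fails with probability at most $4\delta$. As before, let the exploration continue past round $T$ for the analysis.

**One item.** Fix a state with true marginals $(\alpha,\beta)$ and $\Delta=\min\{|\alpha|,|\beta|\}\ge T^{-1/2}$. If its batches are accurate, Step 1 stops at some $h\in(\Delta/6,\Delta]$ with the correct signs. It then uses at most $\log_2(6\sqrt T)$ batches and $O(L/\Delta^2)$ rounds. Any decision in Step 2 agrees with `DG`.

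In Step 3, the clipping interval for $\alpha'$ contains $[\alpha-h,\alpha+h]$. So, conditionally on the past,
$$|\mathbb E\alpha'-\alpha|\le\int_h^\infty2e^{-Lt^2/h^2}\,dt\le h\delta\le\alpha\delta,$$
and likewise for $\beta'$. Also, $Z\le\alpha+\beta+6h\le4(\alpha+\beta)$. Each trial therefore stops with probability at least $1/5$, and the race takes $O(L/\Delta^2)$ rounds in expectation.

Given that a trial stops, the probability of each decision is its probability under `DG` times a factor in
$$\Big[\frac{1-\delta}{1+\delta},\ \frac{1+\delta}{1-\delta}\Big]\subseteq[1-2\delta,\ 1+3\delta].$$

**The whole run.** Declare a failure at the first item whose state has $\Delta<T^{-1/2}$, or whose Step 1 has an inaccurate batch. Define a hybrid run, with output $\tilde S$, that follows the algorithm before the failure and makes exact `DG` steps from that item on.

The probability of each hybrid path is between $(1-2\delta)^d$ and $(1+3\delta)^d\le2$ times its probability under `DG`. In particular, $T\big(V(f)-\mathbb Ef(\tilde S)\big)\le2dT\delta\le1$.

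Charge $T$ to the item where a failure occurs, if there is one. Charge every item completed without a failure its number of rounds, capped at $T$. The total charge bounds $\sum_t(f(\tilde S)-f(A_t))$. Given the past at the start of an item, its expected charge is at most
$$O\big(\min\{T,L/\Delta^2\}\big)+4T\delta\log_2(6\sqrt T).$$
The second terms sum to $O(1)$ over the items. Passing from the hybrid law to the law of `DG` costs a factor $2$. The additive constants are absorbed because each minimum is at least $1$. This proves the first bound.

**Smoothed instances.** The state $S_{i-1}$ of `DG` is independent of $\zeta_i$. Given this state, $\alpha_i-\zeta_i$ and $\beta_i+\zeta_i$ are fixed. Hence $\mathbb P(\Delta_i\le t)\le4\phi t$, and
$$\mathbb E\min\{T,L/\Delta_i^2\}\le\int_0^T4\phi\sqrt{L/t}\,dt=8\phi\sqrt{LT}.$$
Summing over $i$ proves the second bound. ∎

## Appendix B. Proofs for the other lower bounds (Theorem 4)

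### B.1 Adversarial rewards

In Section 6.2, keep only the blocks $z$ and $x$, with even length $n=\Theta(d)$. Take $\varepsilon=10^{-13}$ and
$$M=\gamma\,\frac{10^{-5}}n\sum_jz_j(1-2w_j),\qquad\gamma\in[0,10].$$
Call the resulting function $f_w^\gamma$. The proof of Lemma 3 applies for every such $\gamma$. The proof of Proposition 3 gives $V(f_w^1)\ge3/4+\varepsilon/2$.

Use $\gamma=T/\lceil T/10\rceil$ in the last $\lceil T/10\rceil\le T/5$ rounds, and $\gamma=0$ before. The average function is $f_w^1$.

When $\gamma=0$, the observations depend on $w$ only through $\psi_w$. Run the player on the function with $\psi_w$ deleted. Each of its plays meets at most one support. So, for uniform $w$, the real player meets the support of $\psi_w$ in the first phase with probability at most $T2^{-n/10}$.

Every play earns at most $3/4+\varepsilon\psi_w(x)$. The regret, averaged over $w$, is therefore at least
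$$\varepsilon T\big(\tfrac12-\tfrac15-T2^{-n/10}\big)\ge\varepsilon T/4$$
whenever $T\le2^{n/10}/20$. ∎

### B.2 Random order

We add a clock that makes `DG` treat the blocks in the intended order.

**The instance.** Take $\Phi_0,\Phi_1$ from Section 6.2, with $m=\Theta(d^{1/5})$. Replace $u$ by a bit $b$ with price $1$, which forms a last block. Number the $K=m+4$ blocks from $0$. Give each bit a group of $m^3$ items, and add a set $J$ of $Km^3$ clock items. This uses $O(m^5)$ items. With $A^\ell$ the part of $A$ in block $\ell$, define
$$G'(A)=\Phi_b+400b-\sum_e\lambda_e\big(|A\cap I_e|-1\big)_+-|A\cap J|-m^6\sum_{\ell=0}^{K-1}|A^\ell|\,\big(|A\cap J|-(K-\ell)m^3\big)_+ .$$

The marginal of $b$ in $\Phi_b+400b$ lies in $[1,10^3]$. So the first three terms together are submodular, as in Lemma 3. The fourth is modular. Each summand of the last term, with its sign, multiplies $|A^\ell|$ by a non-increasing submodular function of the clock items. Thus $G'$ is submodular.

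Moreover, $G'\le400+\psi_w(x)$ and $|G'|=O(m^{15})$. We take $f=\frac12+\varepsilon G'$ with $\varepsilon=m^{-16}$. `DG` has the same law on $f$ and on $G'$, so we compute marginals in $G'$.

**The run.** Clock items have negative marginals and are always rejected. So the clock does not affect $\alpha_i$ for the other items. Let *phase $\ell$* be the period in which the number of processed clock items lies in $[\ell m^3,(\ell+1)m^3)$.

Before phase $\ell$, an item of block $\ell$ has $\alpha_i\le10^3$ and $\beta_i\ge m^6-10^3$. By a union bound, with probability $1-O(1/m)$ no item is accepted before its phase. From phase $\ell$ on, the items of block $\ell$ have $\beta_i\le\lambda_e$, as in Proposition 3.

Generate the order from independent uniform arrival times. By Chernoff bounds, with probability $1-o(1)$ every phase has length at least $1/(2K)$, and every group has at least $m$ items in its own phase. Given such an order, an enabled bit is missed during its phase with probability at most $e^{-10^{-8}m}$. A bit whose marginal is negative stays at $0$ afterwards, by submodularity.

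The induction of Proposition 3 now shows that, with probability $1-o(1)$, the run ends with $y^0=\dots=y^m=v$, $z=\mathbf 1-w$, $x=w$ and $b=1$. Its value is then at least $400.98$. No run accepts a clock item or two items of one group, so the value is always at least $-121$. For large $m$, the expected value of $G'$ is therefore at least $400.5$.

**The player.** The regret is at least $\varepsilon T/2-\varepsilon\,\mathbb E\sum_t\psi_w(x(A_t))$. The bounds (8) still hold, with $b$ in place of $\mathbf 1\{u\in A\}$. For $T\le2^{m/10}$, they give an average divergence of at most $2\varepsilon^2$, with no need for truncation. As in Section 6.4, some instance has regret at least $\varepsilon T/4\ge T/d^4$. ∎
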